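# False-Accept/False-Reject Trade-offs of Fuzzy Commitment Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

In key-based biometric authentication, an enrolled signal yields a secret key and a public helper message. Merhav showed that variable-rate random binning can trade the false-accept (FA) exponent against the false-reject (FR) exponent much better than fixed-rate random binning. We ask how much of this gain is available to fuzzy commitment, where the helper message is the signal plus a random codeword. This class includes all schemes with a linear helper message and a linear key.

For finite memoryless sources, we prove a single-letter converse that holds for every code, linear or not. When the FA probability is that of the best forged input, and the joint source distribution is strictly positive with full row rank, the converse gives the exact trade-off of fuzzy commitment over the source alphabet at all sufficiently small FR exponents $E$. Embedding the alphabet in a larger finite abelian group gains at most $e^{-c/\sqrt E}$. If the enrolled signal is non-uniform, this trade-off is strictly worse than the variable-rate one, and the ratio of the FR exponents is unbounded over sources.

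Under Merhav's key-guessing criterion, we consider biased binary sources with $0<H(X|Y)<H(X)$. At small FR exponents, his fixed-rate curve is the optimum of binary fuzzy commitment if and only if $H(X|Y=y)$ does not depend on $y$. Otherwise, linear codes with one polarization step beat it, by a factor that is unbounded over sources.

## I. Introduction

This paper concerns biometric authentication by means of secret keys, in the setting studied by Merhav [1], [2]. At enrollment, a user presents a signal $\mathbf X$, and an encoder produces a secret key $S$ and a public helper message $\mathbf W$. At authentication, the user presents a noisy version $\mathbf Y$ of $\mathbf X$, and a decoder estimates $S$ from $(\mathbf Y,\mathbf W)$. A false reject (FR) occurs if this estimate is wrong. A false accept (FA) occurs if an imposter, who sees only $\mathbf W$, gets the decoder to produce $S$. Willems and Ignatenko [3] showed that the largest FA exponent compatible with a vanishing FR probability is $I(X;Y)$.

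In [1], the trade-off between the two exponents was evaluated for two random binning ensembles. With a fixed binning rate, the imposter profits from unusually probable source vectors, which the helper message nearly identifies. Letting the rate depend on the type of $\mathbf X$ removes this weakness. These are statements about ensembles, and they leave open what a well-designed fixed code can do.

The standard way to use a fixed code is *fuzzy commitment*, also called the code-offset construction [4], [5]. The key selects a codeword $\mathbf C$, and $\mathbf W=\mathbf X+\mathbf C$. We allow any code, any randomized map from keys to codewords, and any decoder. Our results are as follows.

1. We give a single-letter converse for all such schemes (Theorem 1).

2. For strictly positive sources of full row rank, with FA measured by the best forged input, we find the exact trade-off at small FR exponents $E$ when the group is the source alphabet. Larger groups gain at most $e^{-c/\sqrt E}$ (Theorem 2). At FA exponent $I(X;Y)-\Delta$, the best FR exponent is asymptotic, as $\Delta\to0$, to
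$$\frac{\Delta^2}{2(\sigma_X+\sigma_{X|Y})^2},\qquad\text{against}\qquad\frac{\Delta^2}{2\sigma_I^2}$$
for variable-rate binning. Here $\sigma_X$, $\sigma_{X|Y}$ and $\sigma_I$ are the standard deviations of $\ln P(X)$, of $\ln P(X|Y)$ and of their difference. For biased binary sources we give an explicit range of exactness (Theorem 3).

3. In [1], FA is measured by the probability of guessing the key. Under this criterion, for positive full-rank sources with non-uniform $X$, fuzzy commitment stays bounded away from $I(X;Y)$, uniformly over groups. So does every linear helper encoder, whatever the deterministic key map (Theorem 4).

4. For biased binary sources with $0<H(X|Y)<H(X)$, we determine exactly when binary fuzzy commitment can improve the fixed-rate curve of [1] at small FR exponents (Theorem 5).

It is well known that fuzzy commitment leaks information about the key when the source is biased. Ignatenko and Willems [6] studied its mutual-information leakage. Maes et al. [7] and Delvaux et al. [8] analyzed the entropy left by given codes and discussed debiasing. Wang et al. [9] gave achievable FA and FR exponents for linear schemes. Fuller, Reyzin and Smith [10] bounded key length by fuzzy min-entropy, for schemes that correct every error within a given radius. Achievable guessing exponents for wiretap channels appear in [11], [12]. A similar contrast between two standard deviations and one arises in second-order secret key agreement [13]. We know of no earlier exact FR–FA trade-off for fuzzy commitment over all codes with a non-uniform source.

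On the technical side, the converse treats fuzzy commitment as a wiretap code and uses the telescoping argument of Csiszár and Körner [14]. The main point is that the codeword is independent of the source, so we may tilt the source law in one way for the user and in another way for the imposter. The binary comparison that we use is a form of the known ordering of binary symmetric channels by $\chi^2$-information [15]. The improved linear codes use Arıkan's transform [16].

Section II sets the notation, and Section III defines the problem. Section IV proves the general bounds. Section V derives the trade-off functions, and Section VI treats the key-guessing criterion.

## II. Notation Conventions

Random variables are denoted by capital letters, their values by lower case letters, and $n$-vectors by bold letters. All alphabets are finite and all logarithms are natural.

The source distribution is $P=P_{XY}$, and its marginals are assumed strictly positive. The letter $Q$ denotes a generic distribution on $\mathcal X\times\mathcal Y$, and $T$ a generic distribution on $\mathcal X$. A subscript, as in $H_Q$ or $H_T$, means that the source is memoryless with that distribution while the scheme is unchanged. Without a subscript, the source is $P$. We write
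$$\ell(T)=-\sum_xT(x)\ln P_X(x)=H(T)+D(T\|P_X).$$

The norm $\|\cdot\|$ is the $\ell_1$ norm, and $[u]_+=\max\{u,0\}$. The binary entropy function is $h$, with inverse $h^{-1}$ taking values in $[0,1/2]$, and $a*b=a(1-b)+b(1-a)$. A binary distribution is identified with its probability of the symbol 1.

## III. Problem Setting, Preliminaries and Objectives

### A. Problem Setting

The pair $(\mathbf X,\mathbf Y)$ consists of $n$ independent drawings from $P$. The alphabet $\mathcal X$ is a subset of a finite abelian group $\mathcal G$. The usual choice is $\mathcal G=\mathcal X$.

A *fuzzy commitment scheme* consists of a random pair $(S,\mathbf C)\in\mathcal S_n\times\mathcal G^n$, independent of $(\mathbf X,\mathbf Y)$, and a decoder $U$. The law of the pair is arbitrary, subject to $\ln|\mathcal S_n|=O(n)$. The helper message is
$$\mathbf W=\mathbf X+\mathbf C.$$
The decoder may be randomized, and it may output a rejection symbol that matches no key. Define
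$$P_{\rm FR}=\Pr\{U(\mathbf Y,\mathbf W)\ne S\},$$
$$P_{\rm FA}=\max_{\phi}\Pr\{U(\phi(\mathbf W),\mathbf W)=S\},\qquad P_{\rm G}=\sum_{\mathbf w}\max_s\Pr\{S=s,\mathbf W=\mathbf w\},$$
where $\phi$ maps helper messages to forged signals in $\mathcal Y^n$. Thus $P_{\rm FA}$ is the success probability of the best forgery. The key-guessing probability $P_{\rm G}\ge P_{\rm FA}$ is the FA criterion of [1].

For $E\ge0$, call a sequence of schemes *$E$-reliable* if $P_{\rm FR}\to0$ and $\liminf_n(-\frac1n\ln P_{\rm FR})\ge E$. Let $F(E)$ be the supremum of $\liminf_n(-\frac1n\ln P_{\rm FA})$ over such sequences. Define $F_{\rm g}(E)$ in the same way from $P_{\rm G}$. Then $F_{\rm g}(E)\le F(E)$.

The model of [1] has helper message $f(\mathbf X)$ and key $g(\mathbf X)$. If $f$ and $g$ are homomorphisms on $\mathcal G^n$, we call the scheme *linear*. Linear schemes are special cases of fuzzy commitment. To see this, take $\mathbf C$ uniform on $\ker f$ and $S=g(\mathbf C)$. Then $f(\mathbf W)=f(\mathbf X)$, the vector $\mathbf W$ is independent of $(\mathbf X,\mathbf Y)$ given $f(\mathbf X)$, and $g(\mathbf X)=g(\mathbf W)-S$. Hence all three probabilities are preserved.

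### B. Preliminaries

Define
$$\tau(E)=\min_{T:\,D(T\|P_X)\le E}\ell(T),\qquad R(E)=\max_{Q:\,D(Q\|P)\le E}H_Q(X|Y).\tag{1}$$
For $0\le\rho\le1$, let $Z_y=\sum_xP(x,y)^{1/(1+\rho)}$ and $\Lambda(\rho)=\ln\sum_yZ_y^{1+\rho}$, and put
$$Q_\rho(x,y)=P(x,y)^{1/(1+\rho)}Z_y^{\rho}e^{-\Lambda(\rho)},\qquad e_\rho=D(Q_\rho\|P),\qquad H_\rho=H_{Q_\rho}(X|Y).$$
Direct substitution gives
$$D(Q\|P)-\rho H_Q(X|Y)+\Lambda(\rho)=D(Q\|Q_\rho)+\rho D(Q_{X|Y}\|Q_{\rho,X|Y}|Q_Y)\ge0.\tag{2}$$
Therefore $e_\rho=\rho H_\rho-\Lambda(\rho)$ and $R(e_\rho)=H_\rho$. By continuity, every $E\in[0,e_1]$ equals some $e_\rho$.

Fixed-rate random binning at rate $R$ has the FR exponent [1]
$$E_{\rm r}(R)=\min_Q\{D(Q\|P)+[R-H_Q(X|Y)]_+\}=\max_{0\le\rho\le1}\{\rho R-\Lambda(\rho)\}.\tag{3}$$
It is positive for $R>H(X|Y)$, and $E_{\rm r}(H_\rho)=e_\rho$. Written as an FA exponent, the fixed-rate trade-off of [1] is therefore
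$$F_{\rm f}(E)=\min_T\{D(T\|P_X)+[H(T)-R(E)]_+\},\qquad0\le E\le e_1.\tag{4}$$

The variable-rate FR exponent of [1] at FA exponent $E_0$ is the minimum of
$$D(Q\|P)+[\ell(Q_X)-H_Q(X|Y)-E_0]_+\tag{5}$$
subject to $D(Q_X\|P_X)\le E_0$. For $0<E\le E_0$, this minimum is at least $E$ exactly when $E_0\le F_{\rm v}(E)$, where
$$F_{\rm v}(E)=\min_{Q:\,D(Q\|P)\le E}\{\ell(Q_X)-H_Q(X|Y)+D(Q\|P)-E\}.\tag{6}$$

### C. Objectives

We wish to locate $F$ and $F_{\rm g}$, which are optima over all codes, relative to the ensemble curves $F_{\rm f}$ and $F_{\rm v}$.

## IV. General Bounds

### A. A Converse

Fix $T$ and $Q$. For a distribution $\nu$ on $\mathcal G$, let $C\sim\nu$ be independent of the source, and define
$$\Gamma(\nu)=H_T(C+X)-H_Q(C+X|Y).$$
At every point mass, $\Gamma$ takes the value $\Gamma_0=H(T)-H_Q(X|Y)$.

**Theorem 1.** *If $D(Q\|P)\le E$, then for every $T$,*
$$F_{\rm g}(E)\le D(T\|P_X)+\max_\nu\Gamma(\nu)-\min_\nu\Gamma(\nu).\tag{7}$$
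*If also $D(T\|P_X)\le E$, the same bound holds for $F(E)$.*

In particular, whenever $0\le\Gamma\le\Gamma_0$, we obtain the upper bound $\ell(T)-H_Q(X|Y)$. Note that $T$ need not be the marginal of $Q$, as it is in (6).

The proof uses two lemmas. The first holds for any encoder, that is, any random map from $\mathbf X$ to $(S,\mathbf W)$.

**Lemma 1.** *Let $\mathcal A$ be a set of pairs $(s,\mathbf w)$ whose probability under the source $T$ is $\alpha>0$. Let $\mu$ be the law of $(S,\mathbf W)$ under the true source. Then*
$$-\ln\sum_{\mathbf w}\max_{s:(s,\mathbf w)\in\mathcal A}\mu(s,\mathbf w)\le\frac{nD(T\|P_X)+H_T(S|\mathbf W)+\ln2}{\alpha}.$$

*Proof.* Let $\mu_T$ be the law of $(S,\mathbf W)$ under $T$, and let $\tilde\mu=\mu_T(\cdot|\mathcal A)$. The sum on the left is at least $\sum\tilde\mu(s|\mathbf w)\mu(s,\mathbf w)$, taken over the support of $\tilde\mu$. By Jensen's inequality, this is at least $\exp\{-H_{\tilde\mu}(S|\mathbf W)-D(\tilde\mu\|\mu)\}$.

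Conditioning on the indicator of $\mathcal A$ gives $\alpha H_{\tilde\mu}(S|\mathbf W)\le H_T(S|\mathbf W)$. Splitting the divergence over $\mathcal A$ and its complement gives $\alpha D(\tilde\mu\|\mu)\le D(\mu_T\|\mu)+h(\alpha)$. Finally, $D(\mu_T\|\mu)\le nD(T\|P_X)$ by data processing. $\square$

**Lemma 2.** *For every random vector $\mathbf C\in\mathcal G^n$ independent of the source,*
$$n\min_\nu\Gamma(\nu)\le H_T(\mathbf C+\mathbf X)-H_Q(\mathbf C+\mathbf X|\mathbf Y)\le n\max_\nu\Gamma(\nu).$$

*Proof.* Take $\mathbf C$, $\tilde{\mathbf X}\sim T^n$ and $(\mathbf X',\mathbf Y')\sim Q^n$ independent. Put $A_i=C_i+\tilde X_i$, $B_i=(C_i+X_i',Y_i')$ and $K_i=(B_1,\dots,B_{i-1},A_{i+1},\dots,A_n)$. By telescoping, the middle expression equals
$$H(\mathbf A)-H(\mathbf B)+nH_Q(Y)=\sum_{i=1}^n\big[H(A_i|K_i)-H(B_i|K_i)+H_Q(Y)\big].$$
The pair $(C_i,K_i)$ is independent of $(\tilde X_i,X_i',Y_i')$. So the $i$-th term is the expectation of $\Gamma$ evaluated at the conditional law of $C_i$ given $K_i$. $\square$

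*Proof of Theorem 1.* If $E>0$, we may assume that the divergence constraints are strict, since we can move $Q$ toward $P$ and $T$ toward $P_X$ and use the continuity of (7). If $E=0$, a constrained distribution equals the true one.

Consider an $E$-reliable sequence. Its FR probability also vanishes under the source $Q$. This is immediate if $Q=P$. Otherwise, choose $a$ with $D(Q\|P)<a<E$. The FR probability under $Q$ is at most
$$e^{na}P_{\rm FR}+Q^n\{\ln(Q^n/P^n)>na\}\to0.$$

By Fano's inequality and the independence of $S$ and $\mathbf Y$, we get $H(S)\le I_Q(S;\mathbf W|\mathbf Y)+o(n)$. The law of $(S,\mathbf C)$ does not depend on the source, so
$$\begin{aligned}
H_T(S|\mathbf W)&\le I_Q(S;\mathbf W|\mathbf Y)-I_T(S;\mathbf W)+o(n)\\
&=[H_T(\mathbf W|S)-H_Q(\mathbf W|\mathbf Y,S)]-[H_T(\mathbf W)-H_Q(\mathbf W|\mathbf Y)]+o(n)\\
&\le n[\max\Gamma-\min\Gamma]+o(n).
\end{aligned}$$
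The last step applies Lemma 2 to the law of $\mathbf C$ given $S=s$, and to the law of $\mathbf C$ itself. Lemma 1, with $\mathcal A$ the set of all pairs, gives (7).

For $F(E)$, let $\mathcal A$ consist of the pairs $(s,\mathbf w)$ for which some $\mathbf y$ satisfies $\Pr\{U(\mathbf y,\mathbf w)=s\}\ge1/2$. Then $P_{\rm FA}$ is at least half the sum in Lemma 1. The source $T(x)P(y|x)$ has divergence $D(T\|P_X)$ from $P$, so its FR probability vanishes, as above. That probability is at least $(1-\alpha)/2$. Hence $\alpha\to1$, and Lemma 1 gives the same bound. $\square$

### B. Achievability

**Lemma 3.** *For every group $\mathcal G\supseteq\mathcal X$ and $0\le E\le e_1$,*
$$F_{\rm g}(E)\ge F_{\rm f}(E),\qquad F(E)\ge\tau(E)-R(E).$$

*Proof.* Fix $\epsilon>0$, and let $R=R(E)+\epsilon$. Use $M=\lceil|\mathcal G|^ne^{-nR}\rceil$ equiprobable keys, with codewords $\mathbf c_s$ drawn independently and uniformly from $\mathcal G^n$. The decoder chooses $\hat s$ to maximize $P^n(\mathbf w-\mathbf c_s,\mathbf y)$, where $P^n$ is zero off its alphabet.

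Given $(\mathbf X,\mathbf Y)=(\mathbf x,\mathbf y)$, each wrong candidate $\mathbf W-\mathbf c_s$ is uniform on $\mathcal G^n$. As in Gallager's argument [17], the conditional error probability is at most
$$\Big[e^{-nR}\sum_{\mathbf x'}\Big(\frac{P^n(\mathbf x',\mathbf y)}{P^n(\mathbf x,\mathbf y)}\Big)^{1/(1+\rho)}\Big]^\rho,\qquad0\le\rho\le1.$$
Its average is $e^{-n[\rho R-\Lambda(\rho)]}$. Fix a code whose error probability is at most $e^{-nE_{\rm r}(R)}$. The resulting sequence is $E$-reliable.

We have $P_{\rm G}=M^{-1}\sum_{\mathbf w}\max_sP_X^n(\mathbf w-\mathbf c_s)$. For each type $T$, at most $\min\{|\mathcal G|^n,Me^{nH(T)}\}$ vectors $\mathbf w$ have a maximizing candidate of type $T$. Thus
$$P_{\rm G}\le\sum_T\exp\{-n[\ell(T)-\min\{R,H(T)\}]\},$$
whose exponent is at least $F_{\rm f}(E)-\epsilon$.

For the second claim, let the decoder reject whenever $P_X^n(\mathbf w-\mathbf c_{\hat s})>e^{-n[\tau(E)-\epsilon]}$. This adds an FR event only if the type $T$ of $\mathbf X$ has $\ell(T)<\tau(E)-\epsilon$. Such types satisfy $D(T\|P_X)>E$, and their total probability vanishes because $\tau(E)\le H(X)$. So the sequence remains $E$-reliable. Now
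$$P_{\rm FA}\le\frac{|\mathcal G|^n}{M}e^{-n[\tau(E)-\epsilon]}\le e^{-n[\tau(E)-R(E)-2\epsilon]}.$$
Letting $\epsilon\to0$ proves both claims. $\square$

## V. FR–FA Trade-off Functions

### A. General Alphabets

Call the source *regular* if $|\mathcal X|\ge2$, all $P(x,y)$ are positive, and the matrix $\{P(x,y)\}$ has rank $|\mathcal X|$. Almost every source with $|\mathcal Y|\ge|\mathcal X|\ge2$ is regular.

**Theorem 2.** *Let $P$ be regular. There are $E^*,c>0$, depending only on $P$, such that the following holds for $0<E\le E^*$. If $\mathcal G=\mathcal X$, then*
$$F(E)=\tau(E)-R(E).\tag{8}$$
*For every finite abelian group $\mathcal G\supseteq\mathcal X$,*
$$0\le F(E)-[\tau(E)-R(E)]\le e^{-c/\sqrt E}.\tag{9}$$

We discuss the theorem before proving it.

**Gallager-style form.** By the dual form of $\tau$ in [1, Lemma 1] and by (2), the right side of (8) equals
$$\sup_{s>0}\ \max_{0<\rho\le1}\left\{-\frac1s\ln\sum_xP_X(x)^{1+s}-\frac{\Lambda(\rho)}\rho-\Big(\frac1s+\frac1\rho\Big)E\right\}.$$

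**Comparison with variable-rate codes.** In (6), a single distribution must make $\ell$ small and the conditional entropy large. In (8), the two worst cases are taken separately.

To quantify the loss, recall that for a smooth function $\Phi$ near a positive $P$, Taylor expansion gives
$$\min_{D(Q\|P)\le E}\Phi(Q)=\Phi(P)-\sqrt{2E\,{\rm Var}_P(\nabla\Phi(P))}+O(E).$$
The gradients of $\ell(Q_X)$ and $H_Q(X|Y)$ at $P$ are $-\ln P_X(x)$ and $-\ln P(x|y)$. Hence, uniformly over groups,
$$\begin{aligned}
F(E)&=I(X;Y)-(\sigma_X+\sigma_{X|Y})\sqrt{2E}+O(E),\\
F_{\rm v}(E)&=I(X;Y)-\sigma_I\sqrt{2E}+O(E).
\end{aligned}\tag{10}$$

If $P_X$ is non-uniform, then $\sigma_I<\sigma_X+\sigma_{X|Y}$. Indeed, equality would make $\ln P(x|y)$ an affine function of $\ln P_X(x)$, so $X$ and $Y$ would be independent. Near $I(X;Y)$, the FR exponent of the best fuzzy commitment is therefore smaller than the variable-rate exponent by the asymptotic factor
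$$\big[(\sigma_X+\sigma_{X|Y})/\sigma_I\big]^2>1.\tag{11}$$
This factor tends to infinity as $P$ approaches a positive product distribution with a non-uniform $X$-marginal.

**The rank condition cannot simply be dropped.** Let $X=(X',X'')$, where $X''$ is non-uniform and independent of the regular pair $(X',Y)$. A scheme that ignores $X''$ reduces both standard deviations in the first line of (10), so it beats (8).

**Dithering removes the loss.** The loss comes from adding the codeword to $\mathbf X$ itself. Suppose that $P_X(x)=m_x/m$ with integer $m_x$. Following Gallager's mapping [17, Sec. 6.2], partition $\mathbb Z_m$ into cells of sizes $m_x$, and replace each $X_i$ by a random uniform element $X_i'$ of its cell.

Then $X'$ is uniform on $\mathbb Z_m$. Apply the code of Lemma 3 to $(X',Y)$ with $R=\ln m-E_0$. The key is independent of $\mathbf W$, and $P_{\rm G}\le e^{-nE_0}$. In (3), the minimizing distribution may be taken uniform within cells, so the FR exponent is at least the unconstrained minimum of (5). Thus this dithered scheme attains $F_{\rm v}(E)$ at a fixed rate.

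We now turn to the proof, which needs two more lemmas.

**Lemma 4.** *For a regular source there are $c_1,c_2>0$ such that, for every Markov chain $K-X-Y$ and every $\lambda>0$,*
$$I(K;Y)\ge c_1I(K;X),\tag{12}$$
$$H(X|K)\le\lambda I(X;Y|K)+|\mathcal X|e^{-c_2\lambda}.\tag{13}$$

*Proof.* Let $\pi$ be the law of $X$ given $K=k$, and let $\pi'$ be the induced law of $Y$. The rank condition gives $\|\pi'-P_Y\|\ge a\|\pi-P_X\|$ for a constant $a>0$. By Pinsker's inequality and $D\le\chi^2$,
$$D(\pi'\|P_Y)\ge\tfrac12a^2\|\pi-P_X\|^2\ge\tfrac12a^2\min_xP_X(x)\,D(\pi\|P_X).$$
Averaging over $k$ gives (12).

Let $d=1-\max_x\pi(x)$. The two most likely letters, $x_1$ and $x_2$, each have probability at least $d/|\mathcal X|$. Pinsker's inequality and the triangle inequality give
$$I(X;Y|K=k)\ge\frac d{4|\mathcal X|}\|P_{Y|X=x_1}-P_{Y|X=x_2}\|^2\ge c_2d,$$
where $c_2>0$ because the rows of $P_{Y|X}$ are distinct. For $d>0$, Fano's inequality and $1+\ln z\le z$ give
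$$H(\pi)\le d\ln\frac{e|\mathcal X|}d\le\lambda c_2d+|\mathcal X|e^{-c_2\lambda}.$$
The outer inequality also holds for $d=0$. Averaging gives (13). $\square$

**Lemma 5.** *For a regular source there are $\eta_0,c_3>0$ with the following property. If $\|Q-P\|\le\eta$ and $\|T-P_X\|\le\eta$, where $0<\eta\le\eta_0$, then for every $\mathcal G\supseteq\mathcal X$ and every $\nu$,*
$$0\le\Gamma(\nu)\le\Gamma_0+e^{-c_3/\eta}.$$
*If $\mathcal G=\mathcal X$, then $0\le\Gamma(\nu)\le\Gamma_0$.*

*Proof.* Let $W=C+X$. Since $H(W|X=x)=H(\nu)$ for every $x$,
$$\Gamma(\nu)=I_T(X;W)-I_Q(X;W|Y),\qquad\Gamma_0-\Gamma(\nu)=H_T(X|W)-H_Q(X|W,Y).$$
Each of these four quantities is a minimum of linear functions of the source distribution with non-negative coefficients. Explicitly,
$$I_Q(X;W|Y)=\min_{\{\mu_y\}}\sum_{x,y}Q(x,y)D(P_{W|X=x}\|\mu_y),\qquad H_Q(X|W,Y)=\min_\pi\mathbf E_Q\ln\frac1{\pi(X|W,Y)},$$
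and likewise without $Y$.

Put $\kappa=\eta/\min_{x,y}P(x,y)$, and choose $\eta_0$ so that $2\kappa\le\min\{c_1,1/|\mathcal X|\}$. Entrywise, $T\ge(1-\kappa)P_X$ and $Q\le(1+\kappa)P$. Therefore, by (12),
$$\Gamma(\nu)\ge(1-\kappa)I(X;W)-(1+\kappa)I(X;W|Y)\ge I(Y;W)-2\kappa I(X;W)\ge0.$$
In the same way, by (13) with $\lambda=1/(2\kappa)$,
$$\Gamma_0-\Gamma(\nu)\ge I(X;Y|W)-2\kappa H(X|W)\ge-2\kappa|\mathcal X|e^{-c_2/(2\kappa)}.$$
This proves the first claim, with $c_3=\frac12c_2\min_{x,y}P(x,y)$.

Now let $\mathcal G=\mathcal X$. It suffices to show that $\Gamma$ is convex, since its maximum is then attained at a point mass. Its second derivative in a direction $v$, with $\sum_av(a)=0$ and $\|v\|=1$, is
$$\sum_w\left\{\sum_y\frac{[\sum_xv(w-x)Q(x,y)]^2}{\sum_x\nu(w-x)Q(x,y)}-\frac{[\sum_xv(w-x)T(x)]^2}{\sum_x\nu(w-x)T(x)}\right\}.\tag{14}$$

At $(T,Q)=(P_X,P)$, each term in braces is non-negative by the Cauchy–Schwarz inequality. It vanishes only if, for some constant $\gamma$,
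$$\sum_x[v(w-x)-\gamma\nu(w-x)]P(x,y)=0\quad\text{for all }y.$$
By the rank condition, and because $w-x$ ranges over all of $\mathcal G$, this means $v=\gamma\nu$. Summing gives $\gamma=0$, which contradicts $\|v\|=1$. Thus (14) is positive at $(P_X,P)$.

The denominators in (14) are bounded away from zero, and $(\nu,v)$ ranges over a compact set. Hence (14) stays positive once $\eta_0$ is small enough. One choice of $\eta_0$ serves the finitely many group structures on $\mathcal X$. $\square$

*Proof of Theorem 2.* We have $e_1>0$, because $Q_1=P$ would force every $P(\cdot|y)$ to be uniform, and the rank would be one. Let $E^*=\min\{e_1,\eta_0^2/2\}$. Lemma 3 gives the lower bound on $F(E)$.

For the upper bounds, let $T$ and $Q$ attain the extrema in (1). By Pinsker's inequality, Lemma 5 applies with $\eta=\sqrt{2E}$. Since $D(T\|P_X)+\Gamma_0=\tau(E)-R(E)$, Theorem 1 yields (8) and (9), with $c=c_3/\sqrt2$. $\square$

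### B. Binary Sources

Call a source *biased binary* if $\mathcal X=\{0,1\}$, $p=P_X(1)<1/2$, and $0<H(X|Y)<H(X)$. The alphabet $\mathcal Y$ is arbitrary, and zero probabilities are allowed. For such sources we take $\mathcal G=\mathbb Z_2$.

Here $\ell(t)=-\ln(1-p)+t\ln\frac{1-p}p$ is increasing in $t$. Define $q_\rho,r_\rho,t_\rho\in[0,1/2]$ by
$$h(q_\rho)=H_\rho,\qquad r_\rho(1-r_\rho)=\sum_yQ_\rho(y)Q_\rho(0|y)Q_\rho(1|y),\qquad t_\rho=\min\{t:D(t\|p)\le e_\rho\}.$$
Thus $q_\rho$ matches the conditional entropy under $Q_\rho$, and $r_\rho$ matches the conditional variance. Since $X$ and $Y$ are dependent, $r_0<p$.

**Theorem 3.** *For a biased binary source and every $\rho\in[0,1]$ with $r_\rho\le p$,*
$$F_{\rm f}(e_\rho)=\ell(q_\rho)-H_\rho\le F_{\rm g}(e_\rho)\le\ell(r_\rho)-H_\rho,\tag{15}$$
$$\ell(\max\{q_\rho,t_\rho\})-H_\rho\le F(e_\rho)\le\ell(\max\{r_\rho,t_\rho\})-H_\rho.\tag{16}$$
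*In particular, (8) holds at $E=e_\rho$ whenever $t_\rho\ge r_\rho$.*

**Example.** Take the source used in [1], with $P(0,0)=0.32$, $P(0,1)=0.08$, $P(1,0)=0.06$ and $P(1,1)=0.54$. After relabeling $X$, we have $p=0.4$. The rounded values are:

| $\rho$ | $E=e_\rho$ | $F_{\rm f}(E)$ | Upper bound on $F_{\rm g}(E)$ | $F(E)$ | $F_{\rm v}(E)$ |
|---|---|---|---|---|---|
| 0 | 0 | 0.163 | 0.163 | 0.269 | 0.269 |
| 0.25 | 0.0094 | 0.103 | 0.103 | 0.161 | 0.189 |
| 0.5 | 0.0289 | 0.066 | 0.066 | 0.088 | 0.137 |

In each row, the two bounds on $F_{\rm g}$ differ by less than $10^{-4}$. Under the criterion of [1], binary fuzzy commitment therefore recovers practically none of the variable-rate gain at these points. Under the forgery criterion, the rejecting decoder recovers part of it, and no code recovers more. Numerically, $t_\rho\ge r_\rho$ up to $E\approx0.046$, and the factor (11) is about $1.76$.

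*Proof of Theorem 3.* Take $Q=Q_\rho$, and let $T$ have parameter $t\in[r_\rho,1/2]$. Put $\theta_y=1-2Q_\rho(1|y)$, so that
$$\mathbf E_Q\theta_Y^2=(1-2r_\rho)^2\ge(1-2t)^2.$$
Let $\nu$ have parameter $(1-u)/2$. The expansion $h(\frac{1-z}2)=\ln2-\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}$ gives
$$\Gamma(\nu)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}\Big[\mathbf E_Q\theta_Y^{2k}-(1-2t)^{2k}\Big].$$
Every bracket is non-negative by Jensen's inequality. Hence $0\le\Gamma\le\Gamma_0$, and the right side of (7) is $\ell(t)-H_\rho$.

The choice $t=r_\rho$ gives the upper bound in (15). It also shows that $q_\rho\le r_\rho$, since $\Gamma_0\ge0$. The choice $t=\max\{r_\rho,t_\rho\}$ lies in $[t_\rho,p]$, so $D(t\|p)\le e_\rho$, and it gives the upper bound in (16).

The minimum in (4) is attained at $t=q_\rho$. Indeed, $D(t\|p)\ge D(q_\rho\|p)$ for $t\le q_\rho$, and $\ell(t)\ge\ell(q_\rho)$ for $t\ge q_\rho$. Thus $F_{\rm f}(e_\rho)=D(q_\rho\|p)=\ell(q_\rho)-H_\rho$. The lower bounds now follow from Lemma 3, from $F\ge F_{\rm g}$, and from $\tau(e_\rho)=\ell(t_\rho)$. $\square$

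## VI. The Key-Guessing Criterion

### A. A Gap at Vanishing FR Probability

A rejecting decoder does not reduce $P_{\rm G}$. Under this criterion, the loss persists even at $E=0$, where $F_{\rm v}(0)=I(X;Y)$. Part (b) of the next theorem is stated in the model of [1], and it does not require the decoder to recover $\mathbf X$.

**Theorem 4.** *Let $P$ be regular with non-uniform $P_X$. There is $\delta>0$, depending only on $P$, such that for every finite abelian group $\mathcal G\supseteq\mathcal X$:*

*(a) $F_{\rm g}(0)\le I(X;Y)-\delta$.*

*(b) Suppose that $\mathbf W=f(\mathbf X)$ for a homomorphism $f$ on $\mathcal G^n$, that $S=g(\mathbf X)$ for an arbitrary function $g$, and that $P_{\rm FR}\to0$. Then $\liminf_n(-\frac1n\ln P_{\rm G})\le I(X;Y)-\delta$.*

*Proof.* Take $Q=P$. Obtain $T$ from $P_X$ by moving mass $\eta/2$ from a least likely letter to a most likely letter. Then $\ell(T)=H(X)-\beta$, where $\beta$ is a positive constant times $\eta$. Fix $\eta\le\eta_0$ so small that $e^{-c_3/\eta}\le\beta/2$. Theorem 1 and Lemma 5 give $F_{\rm g}(0)\le I(X;Y)-\beta/2$, which is (a).

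For (b), write the exponent of $P_{\rm G}$ as $E_0=I(X;Y)-\Delta$. Apply Lemma 2 with $\mathbf C$ uniform on $\ker f$. Adding $\mathbf C$ to $\mathbf X$ gives the entropy of $f(\mathbf X)$ plus $\ln|\ker f|$, with or without conditioning on $\mathbf Y$. Since $\Gamma\ge0$, we obtain $H_T(\mathbf W)\ge H(\mathbf W|\mathbf Y)$.

A correct guess of $\mathbf X$ gives a correct guess of $S$. So Lemma 1, with $\mathbf X$ in the role of the key, yields
$$nE_0\le n\ell(T)-H_T(\mathbf W)+o(n)\le n[I(X;Y)-\beta]+H(\mathbf X|\mathbf W,\mathbf Y)+o(n).$$
By Fano's inequality, $H(S|\mathbf W,\mathbf Y)=o(n)$. Hence
$$H(\mathbf X|S,\mathbf W)\ge n(\beta-\Delta)-o(n).\tag{17}$$

On the other hand, Lemma 1 with $T=P_X$, followed by Fano's inequality, gives
$$nE_0\le H(S|\mathbf W)+o(n)\le I(S,\mathbf W;\mathbf Y)+o(n).$$
Since $(S,\mathbf W)$ is a function of $\mathbf X$, this means that $I(\mathbf X;\mathbf Y|S,\mathbf W)\le n\Delta+o(n)$.

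Let $K_i=(S,\mathbf W,X_1,\dots,X_{i-1})$. Then $K_i-X_i-Y_i$ is a Markov chain, and the chain rule gives
$$\sum_iH(X_i|K_i)=H(\mathbf X|S,\mathbf W),\qquad\sum_iI(X_i;Y_i|K_i)\le I(\mathbf X;\mathbf Y|S,\mathbf W).$$
Summing (13) over $i$ and using (17), we get $\beta-\Delta\le\lambda\Delta+|\mathcal X|e^{-c_2\lambda}$. Choose $\lambda$ so that the last term is at most $\beta/2$. Then $\Delta\ge\beta/(2+2\lambda)$, and this value of $\delta$ serves for both parts. $\square$

### B. When Can Fixed-Rate Random Binning Be Improved?

**Theorem 5.** *Consider a biased binary source, with $\mathcal G=\mathbb Z_2$.*

*(a) If $H(X|Y=y)$ does not depend on $y$, then $F_{\rm g}(e_\rho)=F_{\rm f}(e_\rho)=D(q_\rho\|p)$ for every $\rho\in[0,1]$ with $q_\rho\le p$. In particular, $F_{\rm g}(E)=F_{\rm f}(E)$ for all small $E$.*

*(b) Otherwise, there are $E',\gamma>0$ and an $E'$-reliable sequence of fixed-rate linear schemes whose $P_{\rm G}$ has exponent at least $F_{\rm f}(0)+\gamma$. In particular, $F_{\rm g}(E)\ge F_{\rm f}(E)+\gamma$ for all small $E$.*

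*Proof.* In case (a), the posteriors $P(\cdot|y)$ are permutations of one another, and so are the $Q_\rho(\cdot|y)$. Hence $r_\rho=q_\rho$, and the bounds in (15) coincide. Since $0<q_0<p$, all small $\rho>0$ have $q_\rho<p$ and $e_\rho>0$. This covers all small $E$.

For (b), write $q=q_0$, so that $0<q<p$ and $F_{\rm f}(0)=D(q\|p)$. Let $n=2m$; an odd last symbol is ignored. Define
$$A_j=X_{2j-1}\oplus X_{2j},\qquad B_j=X_{2j},$$
$$R_1=H(A_1|Y_1,Y_2),\qquad R_2=H(B_1|A_1,Y_1,Y_2).$$
Then $R_1+R_2=2h(q)$.

Linear Slepian–Wolf codes achieve exponentially small error at every rate above the conditional entropy [18]. Let the helper message consist of a linear syndrome of $\mathbf A$, with at most $e^{m(R_1+\epsilon)}$ values, and a separate linear syndrome of $\mathbf B$, with at most $e^{m(R_2+\epsilon)}$ values. Let $S=\mathbf X$. Decoding first $\mathbf A$ and then $\mathbf B$ gives a positive FR exponent for every $\epsilon>0$.

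On the class of pairs $(\mathbf a,\mathbf b)$ of joint type $J$, the helper message takes at most
$$\exp\big\{m\big[\min\{H(J),\,2h(q),\,H_J(A)+R_2\}+2\epsilon\big]\big\}$$
values. Each such pair has probability $e^{-m[H(J)+D(J\|P_{AB})]}$. Summing over types, the exponent of $P_{\rm G}$ is at least $\frac12\min_J\Psi(J)-\epsilon$, where
$$\Psi(J)=D(J\|P_{AB})+\max\{0,\ H(J)-2h(q),\ H_J(B|A)-R_2\}.$$
By continuity and compactness, it suffices to prove $\Psi(J)>2D(q\|p)$ for every $J$, and then to take $\epsilon$ small.

Let $J_q$ be the law of $(A_1,B_1)$ when $X_1,X_2$ are independent with parameter $q$. Put $\omega=\ln\frac{1-p}p\big/\ln\frac{1-q}q\in(0,1)$. Then $P_{AB}$ is proportional to $J_q^{\,\omega}$, and so
$$\Psi(J)\ge D(J\|P_{AB})+(1-\omega)[H(J)-2h(q)]=2D(q\|p)+\omega D(J\|J_q).$$
This settles every $J\ne J_q$.

At $J=J_q$, the divergence in $\Psi$ equals $2D(q\|p)$, and the last entry of the maximum is $R_1-h(q*q)$. By Mrs. Gerber's lemma [19], $u\mapsto h(a*h^{-1}(u))$ is convex, and it is strictly convex for $0<a<1/2$. With $\pi_y=h^{-1}(H(X|Y=y))$, two applications give
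$$R_1=\mathbf E\,h(\pi_{Y_1}*\pi_{Y_2})\ge\mathbf E\,h(q*\pi_{Y_2})>h(q*q).$$
The last inequality is strict because $h(\pi_Y)$ is not constant. Hence $\Psi(J_q)>2D(q\|p)$. $\square$

Two examples show that both ratios, $F_{\rm g}(0)/F_{\rm f}(0)$ and $F_{\rm v}(0)/F_{\rm g}(0)$, are unbounded.

**Linear codes can beat random binning by any factor.** Let $Y=1$ when $X=1$, and let $Y$ be a fair bit when $X=0$. As $p\to0$,
$$I(X;Y)=h\Big(\frac{1+p}2\Big)-(1-p)\ln2=p\ln2+O(p^2).$$
By concavity, $I(X;Y)=h(p)-h(q)\ge(p-q)\ln\frac{1-p}p$, where $q=q_0$. Therefore
$$F_{\rm f}(0)=D(q\|p)\le\frac{(p-q)^2}{p(1-p)}=O\Big(\frac p{\ln^2(1/p)}\Big).$$

For the scheme in the proof of Theorem 5(b), summing over $\mathbf a$ and over the second syndrome gives
$$P_{\rm G}\le e^{m(R_2+\epsilon)}\Big[\sum_a\max_bP_{AB}(a,b)\Big]^m=e^{m(R_2+\epsilon)}(1-p)^m.$$
Given $(A_1,Y_1,Y_2)$, the bit $B_1$ is uncertain only when $Y_1=Y_2=1$. The case $A_1=1$ contributes $p(1-p)\ln2$ to $R_2$, and the case $A_1=0$ contributes $O(p^2\ln(1/p))$. Hence
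$$F_{\rm g}(0)\ge\frac{1-\ln2}2\,p\,(1+o(1)).$$
For small $p$, these linear codes attain more than 22% of $I(X;Y)$. Random binning, at the same limiting helper rate $H(X|Y)$, attains a vanishing fraction.

**Variable-rate codes can beat every binary fuzzy commitment by any factor.** Let $X=Y\oplus N$, where $N$ has parameter $q$ and is independent of $Y$. Choose $P_Y$ to keep $p<1/2$ fixed, and let $q\uparrow p$. By Theorem 5(a),
$$F_{\rm g}(0)=D(q\|p)\le\frac{(p-q)^2}{p(1-p)},\qquad\text{whereas}\qquad F_{\rm v}(0)=h(p)-h(q)\ge(p-q)\ln\frac{1-p}p.$$
The value $D(q\|p)$ is also the fuzzy min-entropy rate of [10] at relative Hamming radius $q$. Theorem 5(a) shows that, for these sources, it limits binary fuzzy commitment even when only a vanishing average FR probability is required.

The exact value of $F_{\rm g}$ in case (b) of Theorem 5 remains open, as does the exact value of $F$ outside the ranges covered by Theorems 2 and 3.

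## References

[1] N. Merhav, "False-accept/false-reject trade-offs in biometric authentication systems," arXiv:1805.12333, 2018.

[2] N. Merhav, "Ensemble performance of biometric authentication systems based on secret key generation," arXiv:1707.09108, 2017.

[3] F. M. J. Willems and T. Ignatenko, "Authentication based on secret-key generation," *Proc. ISIT*, 2012.

[4] A. Juels and M. Wattenberg, "A fuzzy commitment scheme," *Proc. ACM CCS*, 1999.

[5] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, 2008.

[6] T. Ignatenko and F. M. J. Willems, "Information leakage in fuzzy commitment schemes," *IEEE Trans. Inf. Forensics Security*, vol. 5, 2010.

[7] R. Maes, V. van der Leest, E. van der Sluis and F. Willems, "Secure key generation from biased PUFs," *Proc. CHES*, 2015.

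[8] J. Delvaux, D. Gu, I. Verbauwhede, M. Hiller and M.-D. Yu, "Efficient fuzzy extraction of PUF-induced secrets: Theory and applications," *Proc. CHES*, 2016.

[9] Y. Wang, S. Rane, S. C. Draper and P. Ishwar, "A theoretical analysis of authentication, privacy and reusability across secure biometric systems," arXiv:1112.5630, 2011.

[10] B. Fuller, L. Reyzin and A. Smith, "When are fuzzy extractors possible?" *Proc. ASIACRYPT*, 2016.

[11] C. Chan, "Success exponent of wiretapper: A tradeoff between secrecy and reliability," arXiv:0805.3605, 2008.

[12] N. Merhav, "Exact correct-decoding exponent of the wiretap channel decoder," arXiv:1403.6143, 2014.

[13] M. Hayashi, H. Tyagi and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," arXiv:1411.0735, 2014.

[14] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

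[15] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv preprint, 2019.

[16] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[18] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[19] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
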